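# Limits of closed-form results for the ratio of consecutive level spacings in Gaussian invariant and crossover ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wigner-like surmises for the ratio of two consecutive level spacings are exact results for small Gaussian matrices, and a natural way to refine them is to enlarge the matrix. For the orthogonal to unitary crossover, an exact result is known in dimension $N=3$. We determine how far such formulas can be continued for the ratio density averaged over the spectrum. We obtain the $N=4$ crossover density in terms of radicals and arctangents. We then prove that for every $N\ge5$, and every parameter value strictly inside the crossover, the density is not an elementary function of the ratio. For the Gaussian orthogonal ensemble it is elementary exactly when $N\le8$, and for the unitary and symplectic ensembles exactly when $N\le6$. These thresholds follow from an exact count of the nested integrations needed to produce the density from algebraic functions. The count is $\lfloor (N-1)/2\rfloor$ in the crossover, $\lfloor (N-1)/4\rfloor$ in the orthogonal case, and $\lfloor (N-3)/2\rfloor$ in the unitary and symplectic cases.

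## I. Introduction

Random matrix theory describes the local fluctuations of complex spectra by a few universal laws [1]. Depending on its symmetries, a chaotic system is modeled by the Gaussian orthogonal, unitary or symplectic ensemble (GOE, GUE, GSE). Partial breaking of time-reversal symmetry leads to the GOE-GUE crossover of Pandey and Mehta [2]. The laws for large matrices are complicated, so data are usually compared with surmises, that is, with exact results for very small matrices.

The ratio $r$ of consecutive spacings, proposed by Oganesyan and Huse [3], is popular because it needs no unfolding. Atas *et al.* found its density for $3\times3$ matrices in the invariant ensembles [4]. The case $N=4$ was solved in Ref. [5], where it was seen to approximate large GUE spectra better by an order of magnitude. That work also reports explicit but lengthy results for $N=5$. Fremling automated the integrations for up to four levels, and named computer resources as the obstacle to going further [6]. At the other extreme, Nishigaki characterized the large-$N$ GUE law by differential equations [7].

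Less is known for crossovers. Sarkar, Kothiyal and Kumar derived the $3\times3$ GOE-GUE density, which consists of algebraic terms and an arctangent [8]. A three-level calculation also exists for the Poisson-GUE transition [9], and phenomenological formulas are given in Ref. [10]. To our knowledge, the result of Ref. [8] has not been extended beyond $N=3$, and no obstruction to closed forms has been proved for any of these ensembles.

Here we show that the elementary formula of Ref. [8] can be extended by exactly one dimension. We also find the last elementary dimension for the GOE, GUE and GSE, and the exact number of nested integrations required for every $N$. All results concern the density averaged over the $N-2$ ratios in the spectrum.

The general tools are classical. Gaussian sign averages obey the differential formula of Schläfli and Plackett [11], which Aomoto used to write spherical volumes as iterated integrals [12]; see also Ref. [13]. We combine this with theorems of Chen [14], Radford [15] and Liouville [16]. The ratio density is a signed sum of many spherical volumes, and cancellations do remove part of its apparent complexity. Our main task is to find these cancellations and prove that a term of the highest remaining order survives.

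Section II introduces the model and states the result, and Sec. III treats $N=4$. Section IV gives the upper bound for general $N$. Section V develops a criterion for the lower bound, which is applied to the crossover in Sec. VI and to the invariant ensembles in Sec. VII. Section VIII concludes.

## II. Matrix model and the meaning of a closed form

Let $H_1$ and $H_2$ be independent real symmetric and complex Hermitian $N\times N$ matrices, with densities proportional to $\exp(-\frac12\operatorname{tr}H_i^2)$. The crossover ensemble is

$$H=\sqrt{1-\alpha^2}\,H_1+\alpha H_2. \tag{1}$$

For $0<\alpha<1$ its unordered eigenvalues have the density [1,2]

$$P(x)=\frac{C_N}{(1-\alpha^2)^{N(N-1)/4}}\,\Delta(x)\operatorname{Pf}[f(x_j-x_i)]\,e^{-|x|^2/2}, \tag{2}$$

where $\Delta(x)=\prod_{i<j}(x_j-x_i)$ and

$$f(t)=\operatorname{erf}\big(t\sqrt{k/2}\big)=\big\langle\operatorname{sgn}(\sqrt k\,t+z)\big\rangle,\qquad k=\frac{1-\alpha^2}{2\alpha^2}. \tag{3}$$

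Here $z$ is a standard Gaussian variable and $C_N$ is the GOE normalization constant, with $C_4=1/(48\pi)$. For odd $N$ the Pfaffian is bordered by a column of ones. For either parity it is a signed sum over matchings with $\lfloor N/2\rfloor$ pairs. The GOE, GUE and GSE have densities proportional to $|\Delta|^\beta e^{-|x|^2/2}$ with $\beta=1,2,4$.

With the levels in increasing order, the ratio density is

$$p_N(r)=\frac1{N-2}\sum_{j=1}^{N-2}\Big\langle\delta\Big(r-\frac{x_{j+2}-x_{j+1}}{x_{j+1}-x_j}\Big)\Big\rangle. \tag{4}$$

By the symmetry $H\to-H$, the density of $\tilde r=\min(r,1/r)$ is $2p_N$ on $(0,1)$, so our results cover it too.

A function is *elementary over* a given collection of functions if it is obtained from them, from $r$ and from complex constants by finitely many algebraic operations, exponentials and logarithms. Solving a polynomial equation counts as an algebraic operation. The empty collection gives the usual *elementary* functions, which include the inverse trigonometric ones. Since $\alpha$ is fixed, the constants may depend on it in any way.

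Let $W_0=K$ be the field of algebraic functions of $r$. Let $W_j$ consist of the linear combinations, with coefficients in $K$, of primitives of members of $W_{j-1}$. The *weight* of a function is the least $j$ for which it belongs to $W_j$. For example, the polylogarithm $\mathrm{Li}_j$ of an algebraic function has weight at most $j$.

**Theorem.** *For every $N\ge3$, the density $p_N$ has weight exactly*

$$w=\begin{cases}\lfloor (N-1)/2\rfloor,&\text{crossover, any }0<\alpha<1,\\ \lfloor (N-1)/4\rfloor,&\text{GOE},\\ \lfloor (N-3)/2\rfloor,&\text{GUE and GSE}.\end{cases} \tag{5}$$

*If $w\le1$, it is elementary. If $w\ge2$, there is no interval of positive $r$ on which it is elementary over the functions of weight less than $w$. In particular, $p_N$ is elementary if and only if $N\le4$ in the crossover, $N\le8$ for the GOE, and $N\le6$ for the GUE and GSE.*

## III. Exact ratio distribution for 4-dimensional crossover matrices

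Two centered, jointly Gaussian variables with covariance matrix $\Gamma$ and correlation $\rho$ satisfy

$$\langle\operatorname{sgn}\ell\,\operatorname{sgn}\ell'\rangle=\frac2\pi\arcsin\rho=\frac2\pi\arctan\frac{\Gamma_{12}}{\sqrt{\det\Gamma}}. \tag{6}$$

The average of a product of an odd number of such signs is zero.

Let the three spacings be $s$, $rs$ and $t$. Integrating Eq. (2) over the center of the spectrum gives the density of the first ratio,

$$\begin{aligned}p^{(1)}(r)={}&\frac{r(1+r)}{2\sqrt{2\pi}(1-\alpha^2)^3}\int_0^\infty\!\!\int_0^\infty ds\,dt\;s^4t(t+rs)(t+s+rs)\,e^{-\Phi/2}\\&\times[f(s)f(t)-f(s+rs)f(t+rs)+f(rs)f(t+s+rs)].\end{aligned} \tag{7}$$

Here $\Phi=As^2+2Bst+Ct^2$, with

$$A=\tfrac34+r+r^2,\qquad B=\tfrac14(1+2r),\qquad C=\tfrac34. \tag{8}$$

For the moment we regard $A,B,C$ as free parameters and put $D=AC-B^2$. Writing the indicator of the quadrant as $(1+\operatorname{sgn}s)(1+\operatorname{sgn}t)/4$ and using Eqs. (3) and (6), we find

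$$\begin{aligned}\Omega(A,B,C;a,c)&:=\int_0^\infty\!\!\int_0^\infty f(as+ct)\,e^{-\Phi/2}\,ds\,dt\\&=\frac1{\sqrt D}\left[\arctan\frac{\sqrt k\,(aC-cB)}{\sqrt{D(C+kc^2)}}+\arctan\frac{\sqrt k\,(cA-aB)}{\sqrt{D(A+ka^2)}}\right].\end{aligned} \tag{9}$$

In each use of $\Omega$, the determinant $D$ is formed from its own first three arguments.

Next, write the integral of $s f(as)f(t+bs)e^{-\Phi/2}$ over the quadrant as $\sqrt{2/\pi}\,g(a,b)$. We integrate by parts with

$$Ds\,e^{-\Phi/2}=(B\partial_t-C\partial_s)e^{-\Phi/2},\qquad f'(t)=\sqrt{2k/\pi}\,e^{-kt^2/2}.$$

The boundary term at $s=0$ vanishes, and the one at $t=0$ follows from Eq. (6). The result is

$$\begin{aligned}g(a,b)=\frac1D\Big[&\sqrt k\,aC\,\Omega(A+ka^2,B,C;b,1)\\&+\sqrt k\,(bC-B)\,\Omega(A+kb^2,B+kb,C+k;a,0)\\&-\frac B{\sqrt A}\arctan\frac{kab}{\sqrt{A(A+ka^2+kb^2)}}\Big].\end{aligned} \tag{10}$$

The rest of the polynomial in Eq. (7) is produced by the replacements $s^2\to-2\partial_A$, $st\to-\partial_B$ and $t^2\to-2\partial_C$. The second ratio is distributed as the reciprocal of the first. Therefore

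$$\begin{aligned}p^{(1)}(r)={}&-\frac{r(1+r)}{\pi(1-\alpha^2)^3}\,\partial_A\partial_B\big[2r(1+r)\partial_A+(1+2r)\partial_B+2\partial_C\big]\\&\qquad\big\{g(1,0)-g(1+r,r)+g(r,1+r)\big\},\\ p_4(r)={}&\tfrac12\big[p^{(1)}(r)+r^{-2}p^{(1)}(1/r)\big].\end{aligned} \tag{11}$$

The derivatives act on the braces at fixed $r$, and the values (8) are inserted afterwards. This is the $4\times4$ counterpart of the formula in Ref. [8], and it contains only radicals and arctangents.

## IV. Ratio distribution for arbitrary dimension

### A. Expansion in sign averages

We single out three consecutive levels $x_1=u-s$, $x_2=u$ and $x_3=u+rs$. The other $L=N-3$ levels, $y_j=x_{j+3}$, are left unordered and called *spectators*. Then

$$p_N(r)\propto\int du\,ds\,dy\;s\,\frac{1+\operatorname{sgn}s}2\,P(x)\prod_j\mathbf 1\{y_j\notin[x_1,x_3]\}. \tag{12}$$

For a spectator $y$, put $\sigma_i=\operatorname{sgn}(y-x_i)$. When $s>0$,

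$$\mathbf 1\{y\notin[x_1,x_3]\}=1-\tfrac12\sigma_1+\tfrac12\sigma_3. \tag{13}$$

We use this identity for the GUE, the GSE and the crossover. In the crossover we also expand the Pfaffian and apply Eq. (3), with one Gaussian variable $z_{ij}$ for every pair $i<j$.

For the GOE a different expansion is more economical. When $s>0$, the product of $|\Delta|$ and the indicators equals $\Delta\operatorname{Pf}[\operatorname{sgn}(y_j-y_i)]\prod_j\chi(y_j)$, where $\chi=(\sigma_1+\sigma_3)/2$. For a matched pair $y,y'$, with $\tau=\operatorname{sgn}(y'-y)$, inspection of the possible orderings gives

$$4\tau\chi\chi'=4\tau+\tau(\sigma_3+\sigma_3'-\sigma_1-\sigma_1')+2(\sigma_1+\sigma_3-\sigma_1'-\sigma_3')+\sigma_1\sigma_3'-\sigma_3\sigma_1'. \tag{14}$$

Thus a pair contributes at most two signs.

Setting $\beta=1$ for the crossover, we obtain in every case

$$p_N=\sum_S\epsilon_S I(S),\qquad I(S)=\int s\,\Delta^\beta\prod_{\ell\in S}\operatorname{sgn}\ell\;e^{-\mathcal E/2}\,dv. \tag{15}$$

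Here the $\epsilon_S$ are constants, $v=(u,s,y,z)$ ranges over all real values, and $\mathcal E=|x|^2+|z|^2$. Each $S$ is a set of linear forms in $v$. Besides $s$ itself, the forms are the *walls* $y_j-x_1$ and $y_j-x_3$, the *springs* $\sqrt k(x_j-x_i)+z_{ij}$, and the *rods* $y_j-y_i$.

The sets that occur will be called *admissible*. They may contain $s$, and otherwise have the following form.

- **Crossover:** the $\lfloor N/2\rfloor$ springs of a matching, and at most one wall per spectator.
- **GUE and GSE:** at most one wall per spectator.
- **GOE:** for a matching of the spectators, the forms of one monomial of Eq. (14) for each pair, and one wall for the unmatched spectator if $L$ is odd.

The forms of an admissible set are linearly independent. All sets considered below are subsets of admissible sets.

### B. The quadratic polynomial of a set

Define $Z_T=\int\prod_{\ell\in T}\delta(\ell)\,e^{-\mathcal E/2}dv$, and let $\langle\cdot\rangle_T$ be the corresponding normalized Gaussian average. Its covariances $\mathrm{Cov}_T$ are rational in $r$. If $s\in T$, then $Z_T$ does not depend on $r$, and we set $Q_T=1$.

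Suppose $s\notin T$. The delta function of a wall pins a spectator to $x_1$ or $x_3$, and that of a rod identifies two spectators. That of a spring contributes $k(x_j-x_i)^2$ to $\mathcal E$. Integrating over $y$ and $z$ leaves the quadratic form

$$\sum_{i\le3}m_ix_i^2+\sum_{i<j\le3}k_{ij}(x_i-x_j)^2.$$

Starting from $m_i=1$ and $k_{ij}=0$, its coefficients follow from three rules. In these rules a pinned spectator counts as located at the level to which it is pinned.

1. Each spectator pinned to $x_i$, directly or through a rod, adds $1$ to the mass $m_i$.
2. A spring from $x_i$ to an unpinned spectator adds $\mu=k/(1+k)\in(0,1)$ to $m_i$, because $\min_y[y^2+k(y-x)^2]=\mu x^2$.
3. A spring from $x_i$ to $x_j$, with $i<j\le3$, adds $k$ to $k_{ij}$.

Nothing else contributes. The integrals over $u$ and $s$ now give $Z_T=\text{const}/a_T$, where

$$a_T^2=\frac1{\langle s^2\rangle_T}=\frac{A_{12}+A_{23}r^2+A_{13}(1+r)^2}{M}, \tag{16}$$

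with $M=m_1+m_2+m_3$ and $A_{ij}=m_im_j+Mk_{ij}$.

Let $Q_T$ be the monic multiple of $a_T^2$. It determines the proportion $A_{12}:A_{23}:A_{13}$. It is a real quadratic without real roots, so two different polynomials of this kind have no common root. When $m_2=1$ and all $k_{ij}$ vanish, we denote it by $Q[m_1,m_3]$. In that case $m_1=A_{13}/A_{23}$ and $m_3=A_{13}/A_{12}$.

### C. Upper bound on the weight

For $T\subset S$, put $V(S|T)=\langle\prod_{\ell\in S\setminus T}\operatorname{sgn}\ell\rangle_T$. For a polynomial $G(v)$, put $J_T(G)=Z_T\langle G\prod_{\ell\in S\setminus T}\operatorname{sgn}\ell\rangle_T$. Gaussian integration by parts gives

$$J_T(v_iG)=\sum_j\mathrm{Cov}_T(v_i,v_j)J_T(\partial_jG)+2\sum_{\ell\in S\setminus T}\mathrm{Cov}_T(v_i,\ell)J_{T\cup\{\ell\}}(G). \tag{17}$$

Removing the factors of each monomial of $s\Delta^\beta$ in a fixed order leads to

$$I(S)=\sum_{T\subset S}c_T\,V(S|T),\qquad c_T\in\mathbb C(r)\sqrt{Q_T}. \tag{18}$$

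The coefficient $c_T$ does not depend on $S$, since the steps that produce it involve only forms in $T$.

Put $n=\lfloor L/2\rfloor$. Let $\nu=L-n$ for the GOE and the crossover, and $\nu=1$ for the GUE and GSE. The degree of $s\Delta^\beta$ has the parity of $\nu$. The substitution $v\to-v$ therefore shows that $I(T)=0$ unless $|T|\equiv\nu\pmod2$.

For $\beta=1$, the antisymmetry of $\Delta$ also gives $I(T)=0$ whenever two spectators are absent from all forms of $T$. A form involves at most two spectators, so $I(T)\ne0$ requires $|T|\ge n\ge\nu-1$. Combined with parity, this shows that in every ensemble $I(T)=0$ for $|T|<\nu$ and for $|T|=\nu+1$. Applying Eq. (18) to sets of increasing size, we conclude that

$$c_T=0\quad(|T|<\nu\text{ or }|T|=\nu+1),\qquad c_T=I(T)\quad(|T|=\nu). \tag{19}$$

When $U\supset T$ has two more elements than $T$, write $\theta_{TU}=V(U|T)$. The density of the two new forms at the origin is $Z_U/Z_T=1/(2\pi\sqrt{\det\Gamma})$. Equation (6) then shows that

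$$\theta_{TU}'\in\mathbb C(r)\sqrt{Q_TQ_U}, \tag{20}$$

where the prime denotes $d/dr$.

The Schläfli-Plackett formula [11] reads

$$V(S|T)'=\sum_{T\subset U\subset S,\ |U\setminus T|=2}\theta_{TU}'\,V(S|U). \tag{21}$$

It holds because, for variables of unit variance, differentiation with respect to the correlation of $\ell$ and $\ell'$ replaces their two signs by $4\delta(\ell)\delta(\ell')$. Hence $V(S|T)\in W_j$ if $|S\setminus T|=2j$, while $V(S|T)=0$ if $|S\setminus T|$ is odd.

An admissible set has at most $\nu+N-1$ elements in the crossover, $\nu+n+1$ for the GOE, and $\nu+N-3$ for the GUE and GSE. In each case $|S|\le\nu+2w+1$, with $w$ as in Eq. (5). Equations (18) and (19) now give $p_N\in W_w$. If $w\le1$, only algebraic functions and the arcsines (6) occur, so $p_N$ is elementary.

## V. A criterion for the absence of closed forms

### A. Iterated integrals

Only finitely many functions enter any one argument, so we work just to the right of a point $r_0>0$ where they are all regular. Let $\mathcal H=K/K'$ be the complex vector space of algebraic functions modulo derivatives of algebraic functions. Write $[h]$ for the class of $h$.

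Choose a finite list $h_1,h_2,\dots\in K$ with linearly independent classes. For words in the indices, define

$$\Lambda_\emptyset=1,\qquad\Lambda_{i_1\dots i_j}=\int_{r_0}^r h_{i_1}\Lambda_{i_2\dots i_j}\,dr.$$

If $h=\sum_i\lambda_ih_i+G'$ with constants $\lambda_i$ and $G\in K$, then

$$\int h\Lambda_{\mathbf i}=\sum_i\lambda_i\Lambda_{i\mathbf i}+G\Lambda_{\mathbf i}-\int G\Lambda_{\mathbf i}'. \tag{22}$$

By induction, any given member of $W_j$ is a $K$-linear combination of the $\Lambda_{\mathbf i}$ with words of length at most $j$, once the list is long enough. We fix a list that suffices for all functions under discussion.

The $\Lambda_{\mathbf i}$ are linearly independent over $K$. This is a form of Chen's theorem [14], and we recall the proof. Take a nontrivial relation $\sum F_{\mathbf i}\Lambda_{\mathbf i}=0$ with the smallest maximal word length $j$, and with the fewest words of that length. Normalize one coefficient of length $j$ to $1$. By minimality the differentiated relation is trivial. Thus all coefficients of length $j$ are constant, and $F_{\mathbf i}'+\sum_iF_{i\mathbf i}h_i=0$ for every word $\mathbf i$ of length $j-1$. This contradicts the independence of the $[h_i]$.

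The weight of a combination is therefore the length of its longest word. For $F=\sum F_{\mathbf i}\Lambda_{\mathbf i}\in W_w$, we define the *symbol*

$$\mathcal S(F)=\sum_{i_1,\dots,i_w}F_{i_1\dots i_w}\otimes[h_{i_1}]\otimes\dots\otimes[h_{i_w}],$$

with tensor products over $\mathbb C$. Equations (15), (18), (19), (21) and (22) give

$$\mathcal S(p_N)=\sum\epsilon_{T_w}\,I(T_0)\otimes[\theta_{T_0T_1}']\otimes\dots\otimes[\theta_{T_{w-1}T_w}']. \tag{23}$$

The sum runs over all *chains* $T_0\subset\dots\subset T_w$ with $|T_j|=\nu+2j$ and $T_w$ admissible.

### B. Elementary operations

Let $R$ be the $K$-algebra generated by the $\Lambda_{\mathbf i}$ with words of length less than $w$. We show that, *for $w\ge2$, a combination $F$ of the $\Lambda_{\mathbf i}$ that is elementary over $R$ belongs to $R$.*

A product $\Lambda_{\mathbf i}\Lambda_{\mathbf j}$ is the sum of $\Lambda$ over all shuffles (order-preserving interleavings) of the two words. Radford's theorem states that, in characteristic zero, the shuffle algebra is a polynomial algebra on the Lyndon words [15]. Hence $R$ is a polynomial ring over $K$, and weights add under multiplication. Differentiation preserves $R$ and does not raise the weight.

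It follows that a nonzero $v\in R$ which divides $v'$ lies in $K$. Indeed, we may normalize the coefficient of one of its longest words to $1$. Then $v'=bv$ with $b\in K$, and comparing that coefficient gives $b=0$.

Suppose first that $F'\in R$. Liouville's theorem [16] states that if an element of a differential field of characteristic zero has a primitive in an elementary extension with the same constants, then it has the form $v_0'+\sum\lambda_iv_i'/v_i$. Here the $\lambda_i$ are constants and the $v_i$ lie in the field.

Apply this to $F'$ in the fraction field of $R$. After factoring, we may assume that the $v_i$ with $i\ge1$ are elements of $K$ or pairwise nonproportional irreducible polynomials. A pole of $v_0$ along an irreducible polynomial would give $v_0'$ a pole of order at least two, which nothing can cancel. Thus $v_0\in R$. The simple poles then force $\lambda_i=0$ whenever $v_i\notin K$. So $F-v_0$ has an algebraic derivative, and $F\in R$.

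The general case follows by induction on the weight of $F$. Let $b_1,\dots,b_m$ be a complex basis of the span of the coefficients of its longest words. Their Wronskian is nonzero. We can therefore form $K$-linear combinations $F_i$ of $F,F',\dots,F^{(m-1)}$ whose longest words have constant coefficients, and for which $F-\sum b_iF_i$ has smaller weight. Each $F_i'$ also has smaller weight. All these functions are elementary over $R$, so induction and the case just treated give $F\in R$.

### C. Separation of chains

For a monic squarefree polynomial $Q$, let $\mathcal H_Q$ be the image of $\mathbb C(r)\sqrt Q$ in $\mathcal H$. These subspaces are linearly independent. To see this, suppose that a sum of terms from different spaces $\mathbb C(r)\sqrt Q$ has an algebraic primitive. Averaging over conjugates, we may take the primitive in the field generated by the square roots. Differentiation preserves each $\mathbb C(r)\sqrt Q$, so every term has its own algebraic primitive.

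We call $(Q_{T_0},\dots,Q_{T_w})$ the *type* of a chain. We claim that, for $w\ge1$, the remaining assertions of the theorem follow from this condition:

> **(C)** There are distinct quadratics $Q_0,\dots,Q_{w-1}$ such that the chains of type $(Q_0,\dots,Q_{w-1},1)$ make a nonzero total contribution to Eq. (23).

Put $Q_w=1$. By Eq. (20), the $j$th class in that contribution lies in $\mathcal H_{Q_{j-1}Q_j}$. Choose linear functionals $\phi_1,\dots,\phi_w$ on $\mathcal H$ whose contraction with the contribution is nonzero, with $\phi_j$ vanishing on every $\mathcal H_Q$ except $\mathcal H_{Q_{j-1}Q_j}$. Define $K$-linear maps by

$$d_j\Lambda_{i_1\dots i_m}=\phi_j([h_{i_m}])\,\Lambda_{i_1\dots i_{m-1}},\qquad d_j1=0.$$

The last letter of a shuffle comes from one of its two factors, so each $d_j$ obeys the Leibniz rule. The same then holds for the iterated commutator

$$d=[d_1,[d_2,\dots,[d_{w-1},d_w]\dots]],$$

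which we read as $d_1$ when $w=1$. Since $d$ removes $w$ letters, it annihilates the generators of $R$, and hence all of $R$.

Now expand $d$ into products $\pm d_{\pi(1)}\cdots d_{\pi(w)}$. The identity permutation occurs once, with a plus sign. A chain can contribute to the $\mathbb C(r)\sqrt{Q_0}$ component of $d\,p_N$ only if $Q_{T_0}=Q_0$ and, up to squares,

$$Q_{T_{j-1}}Q_{T_j}=Q_{\pi(j)-1}Q_{\pi(j)}\qquad\text{for all }j.$$

Suppose $j$ is the first index with $\pi(j)\ne j$. Then $\pi(j)>j$, and $Q_{T_j}$ must equal $Q_{j-1}Q_{\pi(j)-1}Q_{\pi(j)}$. This polynomial is squarefree of degree at least four, whereas $\deg Q_{T_j}\le2$.

Only the identity permutation and the chains in (C) therefore contribute to this component, so $d\,p_N\ne0$ and $p_N\notin R$. The weight of $p_N$ is thus exactly $w$. For $w\ge2$, Sec. V B shows that $p_N$ is not elementary over the functions of lower weight. It remains to verify (C).

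## VI. Application to the GOE-GUE crossover

Here $w=n+1$. We take

$$Q_j=Q[2j+1,m_*],\quad 0\le j\le n,\qquad m_*=\begin{cases}1,&N\text{ odd},\\1+\mu,&N\text{ even}.\end{cases} \tag{24}$$

We first list the chains of this type with $I(T_0)\ne0$, and then show that their sum is nonzero.

### A. The contributing chains

The $\nu$ forms of $T_0$ must involve at least $L-1=n+\nu-1$ spectators. Hence either $n$ or $n-1$ of them are springs joining two spectators. In the second case, each remaining form involves a spectator that occurs in no other form. It raises one mass by $1$ or $\mu$, and all $k_{ij}$ vanish.

This second case cannot give $Q_0$. For odd $N$, one mass is raised, so the $A_{ij}$ are not all equal. For even $N$, there are two increments, and we need $m_1:m_2:m_3=1:1:(1+\mu)$. If neither increment goes to $m_3$, then $m_3\le m_1$. If exactly one does, then $m_1\ne m_2$. If both do, then $m_3/m_1\ge1+2\mu$.

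Thus $T_0$ contains $n$ springs that pair $2n$ spectators. For odd $N$ it contains nothing else. For even $N$ there is one further form and one unpaired spectator $y_*$. The form cannot be $s$. Nor can it be a spring among $x_1,x_2,x_3$, which raises only one $A_{ij}$, whereas $Q_0$ has $A_{23}=A_{13}>A_{12}$. It must therefore raise $m_3$ by exactly $\mu$, so it is the spring joining $y_*$ to $x_3$.

An admissible set containing $T_0$ has exactly one more spring, which joins two of $x_1,x_2,x_3$. We call it the *last spring*. For even $N$ it joins $x_1$ and $x_2$. Throughout the chain, $m_2=1$.

We now show by induction that, for $1\le j\le n$, the set $T_j$ arises from $T_{j-1}$ by pinning both members of a new pair to $x_1$. Put $m=2j-1$, so that $T_{j-1}$ has masses $(m,1,m_*)$. The set $T_j$ does not contain $s$, and must satisfy

$$A_{12}:A_{23}:A_{13}=(m+2):m_*:(m+2)m_*. \tag{25}$$

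Suppose one of the two new forms pins $y_*$ to $x_1$. If the other is the last spring, then $m_3=1$ and $k_{12}=k_{13}$. This gives $A_{12}=A_{13}$, contrary to $m_*>1$. If the other is a wall, then $A_{12}/A_{23}=m_1/m_3$ equals $m+2+\mu$ or $(m+1)/(2+\mu)$. The first value is larger than $(m+2)/(1+\mu)$ and the second is smaller. So $y_*$ is not pinned to $x_1$, and consequently $m_3\ge m_*$.

Suppose next that the new forms are the last spring and a wall. Then $m_1\le m+1+\mu<m+2$, and at least one of $k_{12},k_{13}$ vanishes. If $k_{13}=0$, then $A_{13}/A_{23}\le m_1$. If $k_{12}=0$, then $A_{12}/A_{23}\le m_1/m_*$. Either inequality contradicts Eq. (25).

Both new forms are therefore walls, and $m_1/m_3=(m+2)/m_*$. This forces $m_1\ge m+2$, so both walls are at $x_1$. Then $m_3=m_*$ and $m_1=m+2$. Walls on different pairs would give $m_1=m+2+2\mu$, so they belong to the same pair. This completes the induction, with no value of $\alpha$ excluded.

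The final step adds $s$, because $Q_{T_w}=1$, and the last spring, because $T_w$ is admissible. For odd $N$ the three choices of the last spring appear in the Pfaffian in the combination

$$f(x_2-x_1)+f(x_3-x_2)-f(x_3-x_1).$$

Apart from this choice, the chains differ only by a relabeling of spectators. A relabeling changes $\epsilon_{T_w}$ and $I(T_0)$ by the same sign and leaves the functions $\theta$ unchanged. The total contribution is thus a nonzero multiple of the single tensor

$$I(T_0)\otimes[\theta_1']\otimes\dots\otimes[\theta_w']. \tag{26}$$

Here $\theta_j=\theta_{T_{j-1}T_j}$, except that for odd $N$ the function $\theta_w$ is the signed sum over the last spring.

### B. The factors do not vanish

By Eq. (6), each $e^{i\pi\theta_j}$ is algebraic. The logarithm of a nonconstant algebraic function is not algebraic. Therefore $[\theta_j']\ne0$ as soon as $\theta_j$ is not constant.

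For $j<w$, the new forms are $y-x_1$ and $y'-x_1$. Under $\langle\cdot\rangle_{T_{j-1}}$, the pair $(y,y')$ is independent of $x_1$. Its members have a common variance $\gamma_0$ and a covariance $\gamma_1<\gamma_0$, neither depending on $r$. Hence

$$\sin\frac{\pi\theta_j}2=\frac{\gamma_1+\langle x_1^2\rangle}{\gamma_0+\langle x_1^2\rangle},\qquad\frac1{\langle x_1^2\rangle}=m_1+\frac{m_3r^2}{1+m_3(1+r)^2}, \tag{27}$$

which is not constant.

For the last factor, put $\zeta=\sqrt k/a_{T_n}$. For even $N$ we have $\theta_w=(2/\pi)\arctan\zeta$, which is not constant. For odd $N$,

$$\frac\pi2\theta_w=\arctan\zeta+\arctan(r\zeta)-\arctan[(1+r)\zeta]. \tag{28}$$

This is positive for $r>0$ and tends to zero as $r\to0$, so it is not constant either. At $N=3$ it is the arctangent found in Ref. [8].

It remains to show that $I(T_0)\not\equiv0$. We keep $\beta$ general for use in Sec. VII. Up to a nonzero constant,

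$$I(T_0)=\int du\,ds\,dy\;s\,\Delta^\beta\,Y(y)\,X\,e^{-|x|^2/2}, \tag{29}$$

where $Y=\prod_{i=1}^nf(y_{2i}-y_{2i-1})$. The factor $X$ is $1$ for odd $N$ and $f(y_*-x_3)$ for even $N$.

Write $x_i=\bar x+s\xi_i$ for $i\le3$, with $\xi=(-2-r,\,1-r,\,1+2r)/3$. Then

$$x_1^2+x_2^2+x_3^2=3\bar x^2+qs^2,\qquad q=\tfrac23(1+r+r^2).$$

If $X$ is replaced by $1$, integration over $\bar x$ and $y$ gives $\Pi(s)e^{-qs^2/2}$, where $\Pi$ is a polynomial in $s$ and $r$. Its leading term in $s$ is

$$\kappa\,\big[r(1+r)(\xi_1\xi_2\xi_3)^L\big]^\beta s^E,\qquad E=1+3\beta(L+1). \tag{30}$$

The constant $\kappa$ is a nonzero multiple of $\int\Delta(y)^\beta Y(y)e^{-|y|^2/2}dy$. This integral is a positive multiple of the normalization integral of the $L$-level ensemble, since all matchings of a Pfaffian contribute equally. So $\kappa\ne0$. The bracket in Eq. (30) does not vanish at the complex roots of $q$.

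If $X=1$, then $E$ is even. The leading term gives a singularity $q^{-(E+1)/2}$ at those roots, and all other terms are less singular.

Otherwise $E$ is odd, and we can represent $X$ as $\operatorname{sgn}(\eta-s\xi_3)$ with $\eta=y_*-\bar x+z/\sqrt k$. Integrating out the other spectators leaves a polynomial in $y_*,\bar x,s,r$. Gaussian integration by parts in $y_*$ and $\bar x$ then gives

$$I(T_0)\propto\int_{-\infty}^\infty\big[\Pi(s)\operatorname{erf}(cs)+\widetilde\Pi(s)e^{-c^2s^2}\big]e^{-qs^2/2}\,ds.$$

Here $c$ is a nonzero constant times $\xi_3$, and $\widetilde\Pi$ is a polynomial in $s$ and $r$. The second term is regular at the roots of $q$, since $q+2c^2\ne0$ there. For the first term we differentiate

$$\int_{-\infty}^\infty s\operatorname{erf}(cs)\,e^{-qs^2/2}ds=\frac{2\sqrt2\,c}{q\sqrt{q+2c^2}}$$

with respect to $q$. The leading term (30) gives a pole of order $(E+1)/2$, and all other terms give poles of lower order.

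In both cases the analytic continuation of $I(T_0)$ is singular, so $I(T_0)\not\equiv0$. The tensor (26) is nonzero, which proves (C) for the crossover.

## VII. Application to the invariant ensembles

We may assume $w\ge1$. There are no springs, so for $s\notin T$ the polynomial $Q_T=Q[m_1,m_3]$ records how many spectators are pinned to each end. For $0\le j<w$ we choose

$$Q_j=\begin{cases}Q[2j+1,2],&\text{GUE and GSE},\\Q[4j+1,1],&\text{GOE, }N\text{ odd},\\Q[4j+1,2],&\text{GOE, }N\text{ even}.\end{cases} \tag{31}$$

For the GUE and GSE, $T_0$ must pin one spectator $y_*$ to $x_3$. Each of the next $w-1$ steps pins two more spectators to $x_1$. The final step adds $s$ and a wall for a new spectator $y$. Such a spectator exists because $2w\le L$.

For the GOE, $T_0$ must consist of $n$ rods and, if $N$ is even, the wall that pins the unmatched spectator $y_*$ to $x_3$. These rods fix the matching. By Eq. (14), each rod carries at most one wall, which adds $2$ to a mass, and its two ends contribute equally. Each of the next $w-1$ steps therefore pins two rods to $x_1$. The final step adds $s$ and a wall for a new rod, whose position we call $y$. Such a rod exists because $2w-1\le n$.

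In both cases, relabeled chains again contribute equally. The two choices of end point for the final wall have opposite coefficients in Eqs. (13) and (14). The total contribution is therefore a nonzero multiple of the tensor (26), with

$$\theta_w=\big\langle(\operatorname{sgn}s)(\sigma_1-\sigma_3)\big\rangle_{T_{w-1}}=1-\langle\sigma_1\sigma_3\rangle_{T_{w-1}}. \tag{32}$$

Equation (27), with $\gamma_1=0$, shows that $\theta_j$ is not constant for $j<w$. For $\theta_w$, let $\Gamma$ be the covariance matrix of $y-x_1$ and $y-x_3$. Their difference is $(1+r)s$, so

$$\det\Gamma=\frac{(1+r)^2}{a_{T_{w-1}}^2}\Big(\langle y^2\rangle+\frac1M\Big).$$

The entry $\Gamma_{12}$ is rational in $r$. It equals $\langle y^2\rangle>0$ at $r=0$, where $x_1$ and $x_3$ are independent. By Eq. (6), $\cot(\pi\theta_w/2)$ is a nonzero rational function times $\sqrt{Q_{w-1}}$, and so it is not constant.

Finally, $I(T_0)$ has the form (29). For the GOE we replace $f$ by $\operatorname{sgn}$. For the GUE and GSE we take $Y=1$ and $X=\operatorname{sgn}(y_*-x_3)$, and $E$ is odd. The argument of Sec. VI B applies with $\eta=y_*-\bar x$, and gives $I(T_0)\not\equiv0$. This proves (C) and completes the proof of the theorem. ∎

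As a check, take $N=4$. The theorem says that the GOE and GUE densities are algebraic, and the computation of $I(T_0)$ gives poles of orders $4$ and $7$ at the roots of $1+r+r^2$. Both statements agree with the explicit formulas of Refs. [5,6].

## VIII. Summary and outlook

We have found the range of dimensions in which the ratio density of Gaussian matrices, averaged over the spectrum, is elementary. In the GOE-GUE crossover, the $3\times3$ result of Ref. [8] and the $4\times4$ result (11) are the only cases. From $N=7$ on, even dilogarithms of algebraic arguments do not suffice, and no fixed order of such polylogarithms serves for all $N$. For $N\ge3$ the weight inside the crossover is strictly larger than at either end point. The elementary range extends to $N=8$ for the GOE and to $N=6$ for the GUE and GSE.

These statements concern exact formulas at finite $N$. We have not tested how well Eq. (11) approximates large spectra, and the theorem places no limit on phenomenological fits. It would be interesting to find the corresponding thresholds for the averages $\langle r\rangle$ and $\langle\tilde r\rangle$ as functions of $\alpha$. The Poisson-GOE transition is another natural case, and it would need a substitute for the Pfaffian in Eq. (2).
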